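# Inferring the branching ratio from saturating observations

Claude

*Autonomous unpublished manuscript*

**The branching ratio $m$ of a subsampled system can be read from its autocorrelation if the recorded signal is on average affine in the activity. We ask what is lost when the signal saturates. We consider stationary subcritical branching processes whose offspring and drive laws are unknown, have bounded second moments, and allow any size of drive. Every bounded, monotone, non-constant response, even an unknown one, allows $m$ to be estimated from $T$ time steps with error of order $T^{-1/4}$. For counts clipped at a ceiling, the best exponent attainable uniformly near a given process is exactly $1/(4-\gamma)$. Here $\gamma$ is the autocorrelation time divided by the decay time of saturated runs, capped at 2. The usual exponent $1/2$ thus survives precisely when saturated runs decay at least twice as fast as correlations. Under binomial subsampling with a known fraction, this criterion locates the critical ceiling to within one count. Without monotonicity, processes with ratios $m$ and $m^2$ can produce recordings with identical laws.**

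What does a recording reveal about the stability of a system if it cannot register the largest events? Case reports are limited by testing capacity, a field survey may note only presence or absence, and a neuron emits at most one spike per short time bin.

Wilting and Priesemann [1] showed that incomplete observation need not prevent inference. They modelled the activity $A_t$ as a branching process (BP), with

$$\langle A_{t+1}\mid A_t\rangle=mA_t+h,$$

and allowed any memoryless observation $a_t$ whose response $e(x)=\langle a_t\mid A_t=x\rangle$ is affine. The autocorrelation of $a_t$ is then $r_k=b\,m^k$, and their multistep regression (MR) estimator recovers $m$. However, the activity of a BP is unbounded, so a bounded signal cannot have a non-constant affine response. Here, we show how far this assumption can be relaxed, and at what cost.

Fully observed processes allow errors of order $T^{-1/2}$ [2], and efficient estimators are known for integer autoregressions with unknown drive law [3]. Work following [1] has addressed non-stationary input [4] and coalescence in finite networks [5]; see the review [6]. Other results on partial observation concern parametric families, such as hidden birth–death processes [7], aggregated age classes [8] and hard-limited Gaussian autoregressions [9]. The closest lower bound we know is that of Herrera-Marín [10], who found slow minimax rates for the branching ratio of fully observed Hawkes processes with long memory. Our processes forget exponentially fast, and the slow rates come from the observation.

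We measure precision by the exponent $\kappa$ of the best error $T^{-\kappa}$ attainable uniformly near a reference process. Neighbouring processes have offspring and drive laws that are close in total variation and have bounded $p$-th moments, for an integer $p\ge2$. The reference has $0<m<1$ and a drive that can take every non-negative integer value (Supp. 1, 2).

**Monotone responses.** For a bounded, monotone, non-constant response, $r_k$ is asymptotically proportional to $m^k$. An estimator that uses slowly growing lags attains the error $T^{-(p-1)/(2p)}$ without knowing the response (Theorem S5). Under the finite variance assumption of [1], this is $T^{-1/4}$.

No better exponent holds for all such responses. Consider one neuron that spikes with probability $\alpha\phi(A_t)$, where $\phi$ is monotone, non-constant and bounded away from zero. For every reference process, $\kappa$ tends to $(p-1)/(2p)$ as $\alpha\to0$ (Corollary S8).

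**Counts with a ceiling.** Let $a_t=\min(A_t,K)$. Write $\tau=-1/\log m$ for the autocorrelation time, and let $n$ consecutive saturated bins have probability about $e^{-n/\tau_{\rm sat}}$. Our main result (Theorem S9) is

$$\kappa=\frac{p-1}{2p-\gamma},\qquad \gamma=\min\Big\{2,\frac{\tau}{\tau_{\rm sat}}\Big\}.\tag{1}$$

The right side bounds $\kappa$ from above for every finite-valued readout that settles on one value at high activity (Corollary S7).

The following heuristic explains Eq. (1) for $p=2$. Let each unit have $J$ extra offspring with probability of order $J^{-2}$. This shifts $m$ by about $1/J$, and each such event saturates the signal for about $\tau\log J$ steps. Ordinary fluctuations already produce runs of this length at rate $J^{-\gamma}$. The $TJ^{-2}$ extra runs are therefore hidden in counting noise $\sqrt{TJ^{-\gamma}}$ until $T\approx J^{4-\gamma}$. Perturbation by rare large values is standard in mean estimation [11]. The new step is to prove that ordinary runs mask these events from every statistic of the recording.

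The transition to $\kappa=1/2$ occurs at $\tau_{\rm sat}=\tau/2$, whatever the value of $p$. If units are first subsampled with a known probability and the count is then clipped, the same criterion decides whether $\kappa=1/2$ for all ceilings except at most one (Theorem S10).

For Poisson offspring and drive without subsampling, we locate the transition explicitly (Theorem S11). Near criticality and with strong drive, it lies one standard deviation above the mean activity. This is a counterpart of the classical threshold for Brownian exit across a square-root boundary [12]. For $m=0.98$ and $\langle A_t\rangle=100$, every ceiling $K\le182$ forces $\kappa<1/2$, and every $K\ge282$ gives $\kappa=1/2$.

**Non-monotone responses.** For every $m\in(0,1)$ we construct a BP and a binary readout with $r_k=m^{2k}$ exactly. MR estimation then finds a perfect exponential and returns half the true autocorrelation time. No other method can repair this, because the recording has the same law as the presence–absence record of a BP with ratio $m^2$ (Theorem S12).

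Some questions remain open. Our lower bounds use the freedom in the offspring law and do not apply if its parametric form is known. The estimators attaining Eq. (1) are tuned to the reference process. For subsampled counts below the critical ceiling, we only place $\kappa$ between $(p-1)/(2p)$ and the value in Eq. (1).

# Supplementary material

## Supp. 1 Branching processes

A BP evolves by $A_{t+1}=\sum_{i=1}^{A_t}y_{t,i}+h_t$. The $y_{t,i}$ and $h_t$ are independent and non-negative integer-valued, with laws $\mathcal Y$ and $\mathcal H$ and means $m<1$ and $h$. We write $P$ for the transition matrix, $\pi$ for the stationary law [13], and $\mu=h/(1-m)$. Processes are stationary unless a starting state is indicated by a subscript.

**Definition S1.** Fix an integer $p\ge2$. A *reference process* is a BP with ratio $m_0\in(0,1)$, finite $p$-th moments of $\mathcal Y$ and $\mathcal H$, and $\mathrm P[\mathcal H=y]>0$ for all $y\ge0$. Fix $M$ larger than both $p$-th moments. The neighbourhood $\mathcal U_\delta$ consists of all BPs whose two laws have $p$-th moments at most $M$ and lie within total variation distance $\delta$ of those of the reference.

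By uniform integrability, $m\to m_0$ uniformly on $\mathcal U_\delta$ as $\delta\to0$. We always take $\delta$ small. Constants $C$ and the symbols $O$, $O_P$ are uniform on $\mathcal U_\delta$.

All units may die out in the last step, so Jensen's inequality gives

$$P^k(x,y)\ge \mathrm P[\mathcal H=y]\,(1-m)^{x+\mu}\qquad(k\ge1).\tag{S1}$$

The same bound with $x=0$ holds for $\pi(y)$. We next collect standard drift estimates [14] for $V(x)=(1+x)^p$.

**Lemma S1.**

(a) *For $\lambda\in(m_0^p,1)$ and small $\delta$, there is a finite set $F$ with $PV\le\lambda V+C1_F$ on $\mathcal U_\delta$. Hence $\pi V\le C$ and $\langle V(A_n);A_0,\dots,A_{n-1}\notin F\rangle_x\le\lambda^nV(x)$.*

(b) *If $|v|\le V$, then $|P^kv-\pi v|\le Cm^kV$.*

(c) *Started from $x$, the first $n$ steps of a member of $\mathcal U_\delta$ and of the reference differ by at most $C_n\delta(1+x)$ in total variation. The stationary finite-dimensional laws converge uniformly to those of the reference as $\delta\to0$.*

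*Proof.* For $j\le p$, expanding the $j$-th power of the sum shows that $P$ maps $x^j$ to $m^jx^j$ plus a polynomial of lower degree with bounded coefficients. This gives (a).

Starting from $x$, write $A_k=I_k+Z_k$. Here $I_k$ stems from the drive and $Z_k$ from the initial units, and the two are independent. The moments of $Z_k$ of orders $1,\dots,p$ obey a homogeneous triangular recursion with diagonal $m,\dots,m^p$. Thus $\langle Z_k^p\rangle\le Cm^kV(x)$, and

$$|P^kv(x)-P^kv(0)|\le2\langle V(I_k+Z_k);Z_k>0\rangle\le2^{p+1}\langle V(I_k)\rangle\langle Z_k^p\rangle\le Cm^kV(x).$$

Averaging over $\pi$ and using the triangle inequality gives (b).

For (c), couple the offspring and drive variables one by one. For the stationary laws, also approximate $\pi$ by $P^k(0,\cdot)$ using (b). ∎

## Supp. 2 Readouts

**Definition S2.** A *readout* is a family of laws $\mathcal E(x,\cdot)$ on a bounded set of reals. Given the path $(A_t)$, the $a_t$ are independent with laws $\mathcal E(A_t,\cdot)$. The *response* $e(x)$ is the mean of $\mathcal E(x,\cdot)$.

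A readout is *saturating* if it takes finitely many values and one of them, written $*$, has probability $s(x)=\mathcal E(x,*)\to1$ as $x\to\infty$. For the reference process we then set

$$\rho=\limsup_{n\to\infty}\mathrm P[a_1=\dots=a_n=*]^{1/n},\qquad\gamma=\min\Big\{2,\frac{\log\rho}{\log m_0}\Big\}.$$

**Definition S3.** For a reference process and a readout, $\kappa$ is the supremum of all $q\ge0$ for which there are $\delta>0$ and estimators $\hat m(a_1,\dots,a_T)$ with

$$\sup_{\mathcal U_\delta}\mathrm P\big[|\hat m-m|>T^{-q}\big]\to0\qquad(T\to\infty).$$

Upper bounds on $\kappa$ thus apply even to observers who know the readout and the reference.

By Lemma S1(b), two bounded functions of the recording that are separated by $k$ steps have covariance $O(m^k)$. We call this the *mixing bound*. Saturated runs are described by the kernel $P_*(x,y)=P(x,y)s(y)$.

**Lemma S2.** *Let the readout be saturating.*

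(a) *For $\bar\rho>\max(\rho,m_0^p)$ and small $\delta$, we have $P_*^nV\le C\bar\rho^{\,n}V$ on $\mathcal U_\delta$.*

(b) *If $\rho>m_0^p$, $s(o)>0$ and $0<\underline\rho<\rho$, then the reference satisfies $P_*^n(o,o)\ge C^{-1}\underline\rho^{\,n}$ for all $n\ge0$.*

*Proof.* (a) Choose $m_0^p<\lambda<\rho_1<\bar\rho$ with $\lambda<1$ and $\rho_1>\rho$, and take $F$ from Lemma S1. For the reference and $x\in F$,

$$P_*^n1(x)\le\pi P_*^n1/\pi(x)\le C\rho_1^n.$$

Splitting at the first visit to $F$ gives $P_*^n1\le C\rho_1^nV$ everywhere. By Lemma S1(c), $P_*^n1\le(C\rho_1^n+C_n\delta)V$ on $\mathcal U_\delta$. Iterating $P_*V\le\lambda V+C$ yields

$$P_*^NV\le\lambda^NV+C\sum_{n<N}\lambda^{N-1-n}P_*^n1\le(C\rho_1^N+C_N\delta)V.$$

Choose $N$ and then $\delta$ so that the bracket is at most $\bar\rho^N$, and iterate.

(b) The sequence $P_*^n(o,o)$ is positive and supermultiplicative. Its $n$-th root therefore converges to some $\rho_0$, and $P_*^n(o,o)\le\rho_0^n$.

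Take $\lambda\in(m_0^p,\rho)$ and the corresponding $F$. All entries of $P$ are positive, so $P_*^n(x,y)\le C\rho_0^n$ for $x,y\in F$ with $s(x)>0$. A run either avoids $F$ or can be split at its first and last visits to $F$. Hence $\pi P_*^n1\le Cn^2\max(\lambda,\rho_0)^n$, which forces $\rho\le\rho_0$. ∎

## Supp. 3 Estimation under a monotone response

Let $c_k=\mathrm{Cov}[e(A_0),e(A_k)]$, which equals $\mathrm{Cov}[a_0,a_k]$ for $k\ge1$. Let $S$ be the shift, $Sc_k=c_{k+1}$.

**Lemma S3.** *If $e$ is bounded, monotone and non-constant, then for $k\ge1$ and $d=1,\dots,p$,*

$$c_k\ge C^{-1}m^k,\qquad\Big|\prod_{j=1}^{d-1}(S-m^j)\,c_k\Big|\le Cm^{dk}.\tag{S2}$$

*Proof.* We may assume that $e$ is non-decreasing. Then so is $v_k=P^ke$.

The $d$-th forward difference of $v_k$ is the expectation of an alternating sum over subsets of $d$ additional independent families. The sum vanishes unless all $d$ families survive for $k$ steps, which has probability at most $m^{dk}$. By Newton's formula, $v_k$ is a polynomial of degree below $d$ plus a remainder bounded by $Cm^{dk}V$.

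With the signed measure $w=(e-\pi e)\pi$, the product in (S2) equals $w\prod_{j=1}^{d-1}(P-m^j)v_k$. The operator product maps the polynomial to a constant, which $w$ annihilates. The remainder contributes at most $Cm^{dk}\pi V$.

For the lower bound, choose $x_1$ with $e(x_1+1)>e(x_1)$. All terms in

$$c_k=\tfrac12\sum_{x,y}\pi(x)\pi(y)\big(e(x)-e(y)\big)\big(v_k(x)-v_k(y)\big)$$

are non-negative. Keeping the pair $\{0,x_1+1\}$ and using (S1) gives

$$c_k\ge C^{-1}\big(v_k(1)-v_k(0)\big)\ge C^{-1}P^k(0,x_1)\,\mathrm P_1[Z_k>0].$$

Finally, $P^k(0,x_1)\ge C^{-1}$ by (S1), and $\mathrm P_1[Z_k>0]\ge m^{2k}/\langle Z_k^2\rangle_1\ge C^{-1}m^k$. ∎

The following estimator takes a ratio at a long lag and refines it by Richardson extrapolation.

**Definition S4.** Given estimates $\hat c_k$ and a threshold $u>0$, let $\hat k$ be the first $k\ge1$ with $\hat c_k\le u$. Put $D_y=\prod_{j=2}^{p-1}(S-y^j)$ and

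$$\hat m_1=\frac{\hat c_{\hat k+1}}{\hat c_{\hat k}},\qquad\hat m_{i+1}=\frac{D_{\hat m_i}\hat c_{\hat k+1}}{D_{\hat m_i}\hat c_{\hat k}}.$$

The *long-lag estimate* is $\hat m=\hat m_{p-1}$. It is set to 0 if undefined.

**Lemma S4.** *Let $c_k$ satisfy (S2), and let $u\to0$ as $T\to\infty$. Suppose that for every fixed $C_1$,*

$$\max_{k\ge1:\;m^k\ge u/C_1}m^{-k}|\hat c_k-c_k|=O_P(u^{p-1}).\tag{S3}$$

*Then $\hat m-m=O_P(u^{p-1})$.*

*Proof.* By (S2), $c_k$ is of exact order $m^k$. By (S3), so is $\hat c_k$ in the stated range, with probability tending to one. Hence $m^{\hat k}$ is of exact order $u$, and for large $C_1$ all lags up to $\hat k+p$ lie in that range. The case $d=2$ of (S2) gives $\hat m_1-m=O_P(u)$.

If $y-m=o_P(1)$, then

$$D_y\hat c_{\hat k}=\Big(\prod_{j=2}^{p-1}(m-m^j)+o_P(1)\Big)c_{\hat k},$$

which is of exact order $u$. The cases $d=p$ and $d=2$ of (S2) give

$$(S-m)D_y\hat c_{\hat k}=D_m(S-m)c_{\hat k}+(D_y-D_m)(S-m)c_{\hat k}+O_P(u^p)=O_P\big(u^p+|y-m|u^2\big).$$

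Thus $\hat m_{i+1}-m=O_P(u^{p-1}+u|\hat m_i-m|)$, and the claim follows by induction. ∎

**Theorem S5.** *Let the readout have a monotone, non-constant response. Use $u=T^{-1/(2p)}$ and $\hat c_k=\frac1{T-k}\sum_{t\le T-k}a_ta_{t+k}-\bar a^2$, where $\bar a$ is the sample mean. Near every reference process,*

$$\hat m-m=O_P\big(T^{-(p-1)/(2p)}\big).$$

*In particular, $\kappa\ge(p-1)/(2p)$.*

*Proof.* Put $\tilde a_t=a_t-\langle a_t\rangle$. By the mixing bound, sample means of $\tilde a_t$ have variance $O(1/T)$.

The covariance of $\tilde a_0\tilde a_k$ and $\tilde a_j\tilde a_{j+k}$ is $O(m^{j-k})$ for $j>k$. For $0\le j\le k$ it is $O(m^j)$, as one sees by separating the centred factor $\tilde a_0$ from the other three. Hence $\langle|\hat c_k-c_k|\rangle\le CT^{-1/2}$ uniformly in $1\le k\le T/2$.

Bound the maximum in (S3) by the sum. Its expectation is a geometric sum of order $T^{-1/2}/u=u^{p-1}$, so Lemma S4 applies. ∎

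## Supp. 4 Lower bound for all estimators

We use Le Cam's two-point method [15]. If the laws of two recordings merge in total variation, no estimator can resolve the difference between their ratios.

First, $\kappa\le1/2$ for every readout. To see this, move mass $\eta$ of the offspring law from 0 to a positive point of its support. This changes $m$ by a multiple of $\eta$. The initial laws merge by Lemma S1(c). From a common initial state, all offspring variables of the first $T$ steps have expected relative entropy $O(T\eta^2)$. Thus $\eta=o(T^{-1/2})$ is undetectable.

The next result improves on this bound whenever the reference can produce arbitrary words at a controlled cost.

**Theorem S6.** *Let the readout take finitely many values, and let $0<g<2$. Suppose there are weights $\ell(a)>0$ and constants $b_{xy}>0$ such that the reference satisfies*

$$\mathrm P_x[a_1\dots a_n=v,\;A_{n+1}=y]\ge b_{xy}\prod_{i=1}^n\ell(v_i)\tag{S4}$$

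*for all states $x,y$, all $n\ge0$ and all words $v$ of length $n$. Suppose also that $\chi(x)=\sum_a\mathcal E(x,a)^2/\ell(a)$ satisfies $\limsup_{x\to\infty}\chi(x)<m_0^{-g}$. Then*

$$\kappa\le\frac{p-1}{2p-g}.$$

*Proof.* Give each unit $J$ extra offspring, independently with probability $\varepsilon=\eta J^{-p}$. Tildes denote this alternative. For small fixed $\eta$, Minkowski's inequality keeps its $p$-th moment below $M$. It therefore belongs to any given $\mathcal U_\delta$ for large $J$, and $\tilde m-m_0=\eta J^{1-p}$.

Choose $\Lambda_0$, $\Lambda$, $\omega\in(0,1)$ and $\lambda>m_0^p$ with

$$\max(1,\limsup\chi)<\Lambda_0,\qquad\frac{\Lambda_0}{1-\omega}<\Lambda<m_0^{-g},\qquad\lambda\Lambda^{p/g}<1.$$

Take $F$ from Lemma S1, enlarged so that $\chi\le\Lambda_0$ outside $F$.

*Step 1: Hidden excursions.* An excursion $\xi$ is a path from $x\in F$ up to the first time $L\ge1$ at which it is in $F$. By Lemma S1(a), both $\langle\Lambda^{Lp/g}\rangle$ and $\langle\sum_{t<L}A_t\rangle$ are bounded under both processes, uniformly in $J$.

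Couple the two excursions until some unit receives extra offspring. The coupling fails with probability at most $C\varepsilon$. Let $d(\xi)$ be the probability of $\xi$ under the alternative minus that under the reference. Hölder's inequality on the failure event gives

$$\sum_\xi|d(\xi)|\le C\varepsilon,\qquad\sum_\xi|d(\xi)|\,\Lambda^{L(\xi)}\le C\varepsilon^{1-g/p}.\tag{S5}$$

*Step 2: Emitted words.* Consider arrays $X(x,w,y)$ indexed by states $x,y\in F$ and words $w$, with product

$$(XY)(x,w,y)=\sum_{w=w'w''}\;\sum_{z\in F}X(x,w',z)\,Y(z,w'',y).$$

The identity $I$ is supported on the empty word. The norms

$$\|X\|=\max_x\sum_{w,y}|X(x,w,y)|,\qquad\|X\|'=\max_x\sum_{w,y}(1+|w|)^2|X(x,w,y)|$$

are submultiplicative.

Let $Q(x,w,y)$ be the probability that an excursion from $x$ emits $w=a_1\dots a_L$ and ends in $y$. Put

$$\Delta=\tilde Q-Q,\qquad N=\sum_{j\ge0}(1-\omega)^jQ^j.$$

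Then $\|\Delta\|\le C\varepsilon$ and $\|N\|=\|\tilde N\|=1/\omega$. Also $\|N\|'<\infty$, because excursion lengths have bounded second moments.

For a word $va$ of length $n$ with last letter $a$, (S4) gives

$$N(x,va,y)\ge C^{-1}(1-\omega)^n\,\mathcal E(y,a)\prod_{i<n}\ell(v_i).$$

Summing over excursions of length $n$ from $x$ to $y$, we also have

$$\Delta(x,va,y)=\mathcal E(y,a)\sum_\xi d(\xi)\prod_{i<n}\mathcal E(\xi_i,v_i).$$

Define $B(x,w,y)=\Delta(x,w,y)^2/N(x,w,y)$, with $0/0=0$. Apply the Cauchy–Schwarz inequality to the sum over $\xi$, and then sum over words. Each interior state of $\xi$ contributes a factor $\chi(\xi_i)\le\Lambda_0$. With (S5), this yields

$$\|B\|'\le C\varepsilon\sum_\xi|d(\xi)|(1+L)^2\Big(\frac{\Lambda_0}{1-\omega}\Big)^{L}\le C\varepsilon^{2-g/p}.\tag{S6}$$

*Step 3: Blocks.* At each visit to $F$, reveal the state to the observer independently with probability $\omega$. This can only help the observer. The blocks between successive revelations form a Markov chain with kernel $G=\frac{\omega}{1-\omega}(N-I)$.

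Applying the resolvent identity twice gives

$$\tilde N-N=(1-\omega)N\Delta N+R,\qquad\|R\|\le C\varepsilon^2.$$

We have $N^3=\sum_j\binom{j+2}2(1-\omega)^jQ^j$, and only $j\le|w|$ contributes to a word $w$. Hence, at each entry $(x,w,y)$, Cauchy–Schwarz gives

$$|N\Delta N|^2\le N^3\cdot(NBN)\le(1+|w|)^2\,N\cdot(NBN),$$

where the square and the dots act on entries.

If $f,\tilde f\ge0$ and $\tilde f-f=t_1+t_2$, then

$$\big(\sqrt{\tilde f}-\sqrt f\big)^2\le4t_1^2/f+2|t_2|,$$

as one checks by distinguishing which of $|t_1|$ and $|t_2|$ is larger. Apply this to the entries of $N$ and $\tilde N$. By (S6),

$$\max_x\sum_{w,y}\Big(\sqrt{\tilde G}-\sqrt G\Big)^2\le C\|NBN\|'+C\varepsilon^2\le C\varepsilon^{2-g/p}.$$

*Step 4: The whole recording.* The values $a_1,\dots,a_T$ are determined by the piece up to the first revelation and the next $T$ blocks. The first piece is almost surely finite, so its two laws merge as $J\to\infty$ by Lemma S1(c). Given this piece, the next $T$ blocks have Hellinger affinity at least $(1-C\varepsilon^{2-g/p})^T$. The two laws of the recording thus merge whenever $TJ^{-(2p-g)}\to0$.

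For $q>(p-1)/(2p-g)$, take $J=\lceil T^j\rceil$ with $1/(2p-g)<j<q/(p-1)$. Then the laws merge while $T^q(\tilde m-m_0)\to\infty$. ∎

**Corollary S7.** *For every reference process and every saturating readout, $\kappa\le(p-1)/(2p-\gamma)$.*

*Proof.* For $\gamma=2$ this is the bound $\kappa\le1/2$. Otherwise $\rho>m_0^2\ge m_0^p$. Fix $g\in(\gamma,2)$, $\underline\rho\in(m_0^g,\rho)$ and a state $o$ with $s(o)>0$. Discard values that are never emitted, and choose for each $a\ne*$ a state $x_a$ that can emit $a$.

A word of length $n$ with $D$ unsaturated letters has at most $D+1$ maximal saturated runs. Force the hidden path to be at $x_a$ for each letter $a\ne*$, and at $o$ at both ends of each run. All transitions between these finitely many states have positive probability. By Lemma S2(b), the probability in (S4) is at least $b_{xy}\,b^D\underline\rho^{\,n-D}$ for some $b_{xy},b>0$.

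So (S4) holds with $\ell(*)=\underline\rho$ and $\ell(a)=b$ otherwise. Moreover $\chi(x)\to1/\underline\rho<m_0^{-g}$. Apply Theorem S6 and let $g\downarrow\gamma$. ∎

**Corollary S8.** *Let $a_t\in\{0,1\}$ have response $\alpha\phi(x)$, where $0<\alpha<1$ and $\phi$ is monotone and non-constant with values in $[b,1]$, $b>0$. For every reference process,*

$$\kappa=\frac{p-1}{2p}+O(\alpha)\qquad(\alpha\to0).$$

*Proof.* By (S1), condition (S4) holds with $\ell(1)=\alpha b$ and $\ell(0)=1-\alpha$. Then $\chi\le\alpha/b+1/(1-\alpha)=1+O(\alpha)$, so Theorem S6 applies with $g=O(\alpha)$. Theorem S5 gives the other inequality. ∎

## Supp. 5 Counts with a ceiling

We first show that the bound of Corollary S7 is attained. Instead of averaging products at long lags, we reconstruct the covariances from the durations and endpoints of saturated runs. The error of this reconstruction decays with the lag.

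**Theorem S9.** *Let $a_t=\min(A_t,K)$ for an integer $K\ge1$. For every reference process,*

$$\kappa=\frac{p-1}{2p-\gamma}.$$

*Proof.* By Corollary S7 and Theorem S5, it remains to attain the exponent $(p-1)/(2p-g)$ for each $g\in(0,\gamma)$.

Choose $R$ with $m_0^{-g/2}<R<m_0^{-\gamma/2}$. Since $m_0^\gamma=\max(\rho,m_0^2)$, Lemma S2(a) applies with some $\bar\rho<R^{-2}$. For small $\delta$, we have $R\ge m^{-g/2}$ and $\sup Rm<1$ on $\mathcal U_\delta$.

For $x,y<K$, let $\Gamma_n(x,y)$ be the probability that, starting from $x$, the next unsaturated count occurs after $n$ steps and equals $y$. Then $\Gamma_n(x,y)\le C\bar\rho^{\,n}$.

Let $\hat\Gamma_n(x,y)$ be the corresponding frequency among the first $\lfloor bT\rfloor$ visits to $x$. Here $b$ is half the smallest stationary probability of a state below $K$ under the reference. By the mixing bound and Chebyshev's inequality, all these outcomes are observed by time $T$ with probability tending to one. For each $x$ they are i.i.d. by the strong Markov property. Hence

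$$\Big\langle\sum_nR^n|\hat\Gamma_n(x,y)-\Gamma_n(x,y)|\Big\rangle\le C\sum_nR^n\sqrt{\bar\rho^{\,n}/T}\le CT^{-1/2}.\tag{S7}$$

Put $\Gamma(z)=\sum_n\Gamma_nz^n$ and $W(z)=(1-z)(I-\Gamma(z))^{-1}$, and define $\hat\Gamma$ and $\hat W$ likewise. For $|z|<1$, the renewal equation gives

$$W_{xy}(z)=(1-z)\sum_{k\ge0}P^k(x,y)z^k.$$

By Lemma S1(b), $W$ extends analytically to $|z|<1/m$. It is uniformly bounded on $|z|\le R$, and $W_{xy}(1)=\pi(y)$.

The identity $(I-\Gamma)W=(1-z)I$ shows that $z=1$ is the only zero of $\det(I-\Gamma)$ in this disc. The zero is simple. Indeed, $\Gamma(1)$ is a positive stochastic matrix, so $I-\Gamma(1)$ has a positive adjugate, and the derivative of the determinant is

$$-\mathrm{tr}\big[\mathrm{adj}(I-\Gamma(1))\,\Gamma'(1)\big]<0.$$

On $|z|=R$, the inverse of $I-\Gamma$ is uniformly bounded. By (S7) and Rouché's theorem, $\det(I-\hat\Gamma)$ has exactly one zero in the disc, with probability tending to one. This zero is $z=1$, because $\hat\Gamma(1)$ is stochastic. So $\hat W$ is analytic in the disc. By (S7), $\hat W-W=O_P(T^{-1/2})$ on its boundary, and therefore throughout.

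Now let $c_k$ be the covariances for the response $1\{x>0\}$. They equal $\pi(0)(P^k(0,0)-\pi(0))$, so

$$\sum_{k\ge0}c_kz^k=W_{00}(1)\,\frac{W_{00}(z)-W_{00}(1)}{1-z}.$$

Define $\hat c_k$ by the same formula with $\hat W$. Cauchy's estimate gives

$$\sup_kR^k|\hat c_k-c_k|=O_P(T^{-1/2}).$$

Take $u=T^{-1/(2p-g)}$. The maximum in (S3) is then $O_P(T^{-1/2}u^{g/2-1})=O_P(u^{p-1})$. Lemmas S3 and S4 complete the proof. ∎

Next we subsample before clipping. Let $a_t=\min(B_t,K)$ with $B_t\sim\mathrm{Bin}(A_t,\alpha)$ and $0<\alpha\le1$. Write $\gamma_K$ for the value of $\gamma$ at ceiling $K$. It is non-decreasing in $K$. Let $K^*$ be the smallest $K$ with $\gamma_K=2$, or $\infty$ if there is none.

**Theorem S10.** *For every reference process and known $\alpha$, we have $\kappa<1/2$ if $K<K^*$, and $\kappa=1/2$ if $K>K^*$.*

*Proof.* The first claim is Corollary S7. For the second, $K\ge2$ and $\gamma_{K-1}=2$. Fix a small $\eta>0$. Put $\sigma_t=1\{a_t\ge K-1\}$. Lemma S2(a) applies to runs of $\sigma_t$ with $\bar\rho=m_0^{2-\eta}$.

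*Step 1: Restoring an affine response.* Let

$$\psi(a)=a\,1\{a\le K-2\}+(1-\alpha)(K-1)\,1\{a=K-1\}.$$

The probabilities $b_j$ of $\mathrm{Bin}(x,\alpha)$ satisfy $\alpha xb_j=\alpha jb_j+(1-\alpha)(j+1)b_{j+1}$. Summing over $j\le K-2$ gives

$$\langle\psi(a_t)\mid A_t\rangle=\alpha A_t\langle1-\sigma_t\mid A_t\rangle.$$

Define

$$X_t(z)=\sum_{n\ge0}z^n\sigma_t\cdots\sigma_{t+n-1}\,\psi(a_{t+n}),\qquad Y_t(z)=\sum_{n\ge0}z^n\sigma_t\cdots\sigma_{t+n-1}(1-\sigma_{t+n}).$$

Put $f_n(x)=\alpha\langle\sigma_0\cdots\sigma_{n-1}(A_n-\mu)\rangle_x$, so that $|f_n|\le C\bar\rho^{\,n}V$. Given $A_0=x$, the $n$-th term of $X_0(1/m)-\alpha\mu Y_0(1/m)$ has mean $m^{-n}f_n(x)-m^{-n-1}f_{n+1}(x)$. Since $\bar\rho<m$, the sum telescopes to

$$\langle X_t(1/m)-\alpha\mu Y_t(1/m)\mid A_t\rangle=\alpha(A_t-\mu).\tag{S8}$$

*Step 2: An equation with a simple root.* We have $\langle Y_0(z)\rangle\ge1$ for real $z\ge1$. Near $1/m_0$ we may therefore define

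$$\beta(z)=\frac{\langle X_0(z)\rangle}{\langle Y_0(z)\rangle},\qquad\zeta_k(z)=\mathrm{Cov}[a_0,X_k(z)-\beta(z)Y_k(z)],\qquad\Psi(z)=z^k\zeta_k(z)-z\zeta_1(z).$$

By (S8), $\beta(1/m)=\alpha\mu$ and $\zeta_k(1/m)=bm^k$ for $k\ge1$, where $b=\alpha\,\mathrm{Cov}[a_0,A_0]>0$. Thus $\Psi(1/m)=0$.

For the reference, $\zeta_k'(1/m_0)=\mathrm{Cov}[a_0,v(A_k)]$ with a function $|v|\le CV$ that does not depend on $k$. This is $O(m_0^k)$ by Lemma S1(b). Hence $\Psi'(1/m_0)=(k-1)m_0b+O(1)$, and we fix $k$ so that it is non-zero.

Choose a closed disc $D$ around $1/m_0$ inside $|z|\le m_0^{-1-\eta}$. Take it so small that, for the reference, $\langle Y_0\rangle$ has no zero and $\Psi$ has no further zero in $D$. All series above are dominated by a geometric series of ratio $m_0^{1-2\eta}$. By Lemma S1(c), $\Psi$ converges uniformly on $D$ to its reference version as $\delta\to0$. By the maximum principle, so does $\Psi(z)/(z-1/m)$. For small $\delta$, therefore,

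$$|\Psi(z)|\ge C^{-1}|z-1/m|\qquad(z\in D).\tag{S9}$$

*Step 3: Estimation.* Express $\Psi$ through $\langle a_0\rangle$ and the power series $\langle X_0\rangle$, $\langle Y_0\rangle$, $\langle a_0X_j\rangle$, $\langle a_0Y_j\rangle$ for $j\in\{1,k\}$. Form $\hat\Psi$ by dropping coefficients of order above $n_T=\lceil\log T/\log(1/m_0)\rceil$ and replacing the remaining expectations by sample means.

The $n$-th coefficient is the mean of a bounded function of at most $n+k+1$ consecutive observations. This function vanishes outside an event of probability $C\bar\rho^{\,n}$. Its autocovariance at lag $j$ is thus $O(\min(\bar\rho^{\,n},m^{j-n-k}))$, and its sample mean has variance at most $C(n+1)\bar\rho^{\,n}/T$. Consequently,

$$\sup_D|\hat\Psi-\Psi|=O_P\Big(T^{-1/2}\sum_{n\le n_T}\sqrt{n+1}\;m_0^{-3\eta n/2}+T^{-1+2\eta}\Big)=O_P(T^{-1/2+2\eta}).$$

Let $1/\hat m$ minimize $|\hat\Psi|$ on $D$. By (S9), $\hat m-m=O_P(T^{-1/2+2\eta})$. Since $\eta$ was arbitrary, $\kappa=1/2$. ∎

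**Theorem S11.** *Let the reference have Poisson offspring and drive, with ratio $m$ and mean activity $\mu$, and let $a_t=\min(A_t,K)$. Put*

$$x_+=\mu+\frac1{2(1-m)}+\sqrt{\frac1{4(1-m)^2}+\frac{\mu}{1-m^2}}.$$

(a) *If $K\le x_++1$, then $\kappa<1/2$.*

(b) *If $m\ge0.9$ and $K-6\sqrt K\ge x_+$, then $\kappa=1/2$.*

Here $\mathrm{Var}[A_t]=\mu/(1-m^2)$. As $m\to1$ and $h\to\infty$, both bounds on $K$ are therefore $\mu+(1+o(1))\sqrt{\mathrm{Var}[A_t]}$.

*Proof.* By Theorem S9, we must compare $\rho$ with $m^2$. The quadratic

$$Q(x)=(x-\mu)^2-\frac{x-\mu}{1-m}-\frac{\mu}{1-m^2}$$

has roots $x_-<\mu<x_+$. For real $x\ge0$, its mean under $\mathrm{Poi}(\nu)$ with $\nu=mx+h$ is $m^2Q(x)$. Hence

$$P_*Q(x)=m^2Q(x)-e^{-\nu}\varphi(\nu),\qquad\varphi(\nu)=\sum_{j<K}Q(j)\frac{\nu^j}{j!}.$$

If $K>x_+$, the left side is positive. Taking $x=x_+$ then shows that $\varphi(\nu_+)<0$ at $\nu_+=mx_++h$.

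(a) Since $\gamma$ is non-decreasing in $K$, we may take $K=\lfloor x_+\rfloor+1$. Then $(j-x_-)Q(j)\le0$ for all $j<K$, so $\nu^{-x_-}\varphi(\nu)$ is non-increasing. Thus $\varphi<0$ beyond $\nu_+$, and $P_*Q>m^2Q$ on $\{x\ge K\}$.

The function $V_3=(1+x)^3$ satisfies $P_*V_3\le m^2V_3$ outside a finite set. For small $\eta$, the function $f=Q-\eta V_3$ therefore satisfies $P_*f>m^2f$ on $\{x\ge K\}$, and $f(K)>0$. Its positive part $f_+$ on this set has finite support. Hence $P_*f_+\ge\rho'f_+$ for some $\rho'>m^2$, and $\rho\ge\rho'$.

(b) Here $K\ge36$ and $mK+h\le K$. Let $N\sim\mathrm{Poi}(K)$, which has median $K$ [16]. Then

$$\mathrm P[N\ge K]\le\tfrac12+(2\pi K)^{-1/2}<0.57,\qquad\langle(N-K)_+\rangle\le\tfrac12\sqrt K.$$

The assumption on $K$ gives $Q(K)\ge36K$ and $Q'(K)/Q(K)\le1/(3\sqrt K)$. By stochastic domination and expansion of $Q$ at $K$,

$$P_*Q(K)\le\langle Q(N);N\ge K\rangle\le\big(0.57+\tfrac16+\tfrac1{36}\big)Q(K)<m^2Q(K).$$

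So $\varphi$ is negative at $\nu_+$ and positive at $mK+h$. It is also positive for large $\nu$, since $Q(K-1)>0$. By Descartes' rule it has at most two positive zeros, so it cannot become negative beyond $mK+h$.

Thus $P_*Q\le m^2Q$ on $\{x\ge K\}$. There $Q\ge Q(K)>0$, and $Q$ is $\pi$-integrable. It follows that $\rho\le m^2$. ∎

## Supp. 6 Non-monotone responses

**Theorem S12.** *For every $m\in(0,1)$ there are reference processes $A_t$ and $\tilde A_t$, with ratios $m$ and $m^2$ and all moments finite, such that the processes $1\{A_t\ne1\}$ and $1\{\tilde A_t\ne0\}$ have the same law. Their autocorrelation is $r_k=m^{2k}$.*

*Proof.* We use generating functions in $s$, with $u=1-s$ and $\epsilon=1-m$. Put

$$f_m(s)=1-\frac{5mu}{5+\epsilon u},\qquad w(s)=\frac{6u}{5+u}.$$

Then $f_m$ generates a classical linear fractional offspring law with mean $m$, and $w\circ f_m=mw$.

For the first process, take offspring $f_m$ and drive $g=\Pi/(\Pi\circ f_m)$, where

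$$\Pi(s)=\frac{s}{1-w^2}=\frac{(5+u)^2}{5(5+7u)},\qquad g(s)=\frac{(5+\epsilon u)\big(5+(7-6\epsilon)u\big)}{5(5+7u)}.$$

We check that $g$ generates a law. Its numerator is positive at $u=-5/7$, so $g$ is a linear polynomial plus a positive multiple of $1/(12-7s)$. All coefficients of order at least two are therefore positive. Also $g(0)>0$, $g(1)=1$, and

$$\frac{g'(0)}{g(0)}=\frac{5\epsilon}{12(2-\epsilon)}-\frac{\epsilon}{5+\epsilon}>\epsilon\Big(\frac5{24}-\frac15\Big)>0.$$

The stationary generating function is $\Pi$, and $\pi(1)=\Pi'(0)=3/20$. Given $A_0=1$, the generating function of $A_k$ is

$$f_m^{\circ k}\,\frac{\Pi}{\Pi\circ f_m^{\circ k}}=\Pi\,(1-m^{2k}w^2)=(1-m^{2k})\,\Pi+m^{2k}s.$$

For the second process, take offspring $f_{m^2}$ and put $\tilde\Pi=3/(3+17w)$. Since $1-w=5s/(6-s)$ generates a law, $\tilde\Pi$ generates a compound geometric law, with $\tilde\Pi(0)=3/20$. Take the drive

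$$\tilde\Pi/(\tilde\Pi\circ f_{m^2})=m^2+(1-m^2)\tilde\Pi.$$

The stationary generating function is then $\tilde\Pi$. Given $\tilde A_0=0$, that of $\tilde A_k$ is $(1-m^{2k})\tilde\Pi+m^{2k}$.

Comparing coefficients gives

$$P^k(1,1)=\tilde P^k(0,0)=\tfrac3{20}+\tfrac{17}{20}m^{2k}\qquad(k\ge0).$$

The visits of a stationary Markov chain to one state form a stationary renewal process, whose law is determined by these return probabilities. The two recordings thus have the same law, with $r_k=m^{2k}$. ∎

## References

1. J. Wilting, V. Priesemann. Inferring collective dynamical states from widely unobserved systems. *Nat. Commun.* 9, 2325 (2018); arXiv:1608.07035.
2. C. C. Heyde, E. Seneta. Estimation theory for growth and immigration rates in a multiplicative process. *J. Appl. Probab.* 9 (1972).
3. F. C. Drost, R. van den Akker, B. J. M. Werker. Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR(p) models. *J. R. Stat. Soc. B* 71 (2009).
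4. J. de Heuvel et al. Characterizing spreading dynamics of subsampled systems with non-stationary external input. arXiv:2005.00608.
5. J. Zierenberg et al. Description of spreading dynamics by microscopic network models and macroscopic branching processes can differ due to coalescence. arXiv:1905.10402.
6. A. Levina, V. Priesemann, J. Zierenberg. Tackling the subsampling problem to infer collective properties from limited data. arXiv:2209.05548.
7. I. Bouzalmat, B. de Saporta, S. M. Manou-Abi. Parameter estimation for a hidden linear birth and death process with immigration. arXiv:2303.00531.
8. S. Baldassarri, M. Mandjes, J. Wang. Parameter inference for partially observed branching processes. arXiv:2607.08157.
9. B. Kedem. Estimation of the parameters in stationary autoregressive processes after hard limiting. *J. Am. Stat. Assoc.* 75 (1980).
10. M. Herrera-Marín. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.
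11. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Stat.* 44 (2016).
12. L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symp.* II (1967).
13. C. R. Heathcote. A branching process allowing immigration. *J. R. Stat. Soc. B* 27 (1965).
14. S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer (1993).
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).
16. K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proc. Am. Math. Soc.* 121 (1994).
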